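# A Short Proof of Strong Convergence for a Hybrid Extragradient Method via Invariant Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ceng, Guu, and Yao for a hybrid extragradient method in a real Hilbert space. The method approximates a common solution, assumed to exist, of a variational inequality and a general system of variational inequalities with inverse strongly monotone operators, and of the fixed-point problem for a strict pseudocontraction. We show that each ball about the expected limit is eventually invariant under the iteration, and that any two orbits approach each other. No convergence lemma for real sequences and no theory of maximal monotone operators is needed. The proof also allows every contraction constant in $[0,1)$ and dispenses with both conditions on differences of successive parameters, the other hypotheses being retained.

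## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(S)$ for the fixed-point set of a mapping $S$. The variational inequality associated with $A:C\to H$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C, \tag{1.1}$$

and $\operatorname{VI}(A,C)$ stands for its set of solutions. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

$$\begin{aligned}\langle \mu_1B_1y^*+x^*-y^*,x-x^*\rangle&\ge0,\quad\forall x\in C,\\ \langle \mu_2B_2x^*+y^*-x^*,x-y^*\rangle&\ge0,\quad\forall x\in C.\end{aligned} \tag{1.2}$$

Ceng, Wang, and Yao [1] recast (1.2) as the fixed-point problem for

$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2). \tag{1.3}$$

Put $\Gamma=\operatorname{Fix}(G)$. For inverse strongly monotone $B_1,B_2$ and nonexpansive $S$, they approximated a point of $\operatorname{Fix}(S)\cap\Gamma$, and a short proof of their result was later given in [2]. Yao, Liou, and Kang [3] treated strictly pseudocontractive $S$ on a bounded set $C$. Ceng, Guu, and Yao [4] then allowed $C$ to be unbounded and incorporated (1.1), using the scheme

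$$\begin{aligned} z_n&=P_C(x_n-\lambda_nAx_n),\\ y_n&=\alpha_nQx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}&=\beta_nx_n+\gamma_ny_n+\delta_nSy_n,\quad n\ge0.\end{aligned} \tag{1.4}$$

**Theorem CGY** (see [4, Theorem 3.1]). *Suppose that $A,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\alpha,\eta_1,\eta_2$, that $\mu_i\in(0,2\eta_i)$ for $i=1,2$, and that $S:C\to C$ is $k$-strictly pseudocontractive. Suppose also that*

$$\Omega:=\operatorname{Fix}(S)\cap\Gamma\cap\operatorname{VI}(A,C)\ne\emptyset$$

*and that $Q:C\to C$ is a $\rho$-contraction with $\rho\in[0,1/2)$. Let $\{\lambda_n\}\subset(0,2\alpha]$ and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset[0,1]$ satisfy*

- *(i) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for every $n$;*
- *(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*
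- *(iv) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$;*
- *(v) $0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha$ and $\lambda_{n+1}-\lambda_n\to0$.*

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ in (1.4) converges strongly to the point $\bar x=P_\Omega Q\bar x$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

The proof in [4] has six steps. It obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [5], estimates a series of residuals, identifies weak cluster points with the help of a maximal monotone operator, and ends with Xu's lemma on recursive inequalities [6].

The shortest earlier approach to theorems of this type that we know rests on Maingé's lemma [7], which selects indices where the distance to the expected limit increases. Aoyama, Kimura, and Kohsaka [8] and Aoyama and Toyoda [9] develop it for Halpern-type iterations of sequences of mappings, without conditions on successive parameters. One first bounds the orbit and derives a recursive inequality for the squared distance. A weak compactness argument is then run twice, along Maingé's indices and along the whole sequence, and Xu's lemma finishes the proof. Saejung and Yotkaew [10] combine the two cases in one further lemma on real sequences.

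In this paper we study the mappings $U_n$ that send $x_n$ to $x_{n+1}$, instead of the orbit itself. The resulting proof is simpler in the following respects.

- (i) It does not use the lemmas of Suzuki, Xu, Maingé, or Saejung and Yotkaew. Their role is taken by the inequality $1-t\le e^{-t}$.
- (ii) It needs no preliminary proof that $\{x_n\}$ is bounded or asymptotically regular, and no recursive inequality for $\|x_n-\bar x\|^2$.
- (iii) Weak compactness is used once, on a fixed ball, with no division into cases.
- (iv) The only results assumed are basic Hilbert space facts on projections and weak convergence, and Banach's contraction principle.

We obtain Theorem CGY for all $\rho\in[0,1)$, without its condition (iv) and without $\lambda_{n+1}-\lambda_n\to0$. Such relaxations are to be expected from [7–10]; our contribution is the argument.

Several ingredients come from earlier work. Examining a step at which the distance to the limit increases is Maingé's idea [7], and crossings of a fixed level by a real sequence are used, for example, in [11, Lemma 3.1]. Deducing a small displacement from a small loss of distance is the strong nonexpansiveness of Bruck and Reich [12]. Comparing two orbits is a familiar device for Halpern and viscosity iterations; see [13] and [9, Lemma 4.7]. We have not seen these ideas combined through invariant balls as they are below.

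## 2. Preliminaries

A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. For $\eta>0$, a mapping $F:C\to H$ is *$\eta$-inverse strongly monotone* if

$$\langle Fx-Fy,x-y\rangle\ge\eta\|Fx-Fy\|^2,\quad\forall x,y\in C. \tag{2.1}$$

Such an $F$ is $1/\eta$-Lipschitz, and expanding the square gives, for $\lambda>0$,

$$\|(I-\lambda F)x-(I-\lambda F)y\|^2\le\|x-y\|^2-\lambda(2\eta-\lambda)\|Fx-Fy\|^2. \tag{2.2}$$

For $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{2.3}$$

On expanding the left side, (2.3) says exactly that $I-T$ is $(1-k)/2$-inverse strongly monotone. The case $k=0$ is that of nonexpansive mappings.

We call a mapping $T$ from a subset of $H$ into $H$ *averaged with modulus $c>0$* if, on its domain,

$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2. \tag{2.4}$$

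Any smaller positive number is then a modulus too.

The projection $P_Cx$ is the unique point of $C$ satisfying

$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall y\in C. \tag{2.5}$$

Hence $\operatorname{VI}(A,C)=\operatorname{Fix}(P_C(I-\lambda A))$ for every $\lambda>0$.

The next two lemmas are standard (see [14, 15]). We include their proofs.

**Lemma 2.1.**

- *(i) $P_C$ is averaged with modulus $1$.*
- *(ii) If $F$ is $\eta$-inverse strongly monotone and $0<\lambda<2\eta$, then $I-\lambda F$ is averaged with modulus $(2\eta-\lambda)/\lambda$.*
- *(iii) A composition of two mappings averaged with modulus $c$ is averaged with modulus $c/2$.*

*Proof.* By (2.5), the vectors $P_Cx-P_Cy$ and $(I-P_C)x-(I-P_C)y$ have nonnegative inner product. Their sum is $x-y$, which gives (i). Part (ii) restates (2.2). For (iii), apply (2.4) to each mapping in turn, and use $I-T'T=(I-T)+(I-T')T$ and $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$. $\square$

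**Lemma 2.2.** *Let $T:C\to C$ be $k$-strictly pseudocontractive. Then $\operatorname{Fix}(T)$ is closed and convex. If $\{v_n\}\subset C$ converges weakly to $q$ and $v_n-Tv_n\to0$, then $q\in\operatorname{Fix}(T)$.*

*Proof.* Put $F=I-T$ and $\eta=(1-k)/2$. Then

$$\operatorname{Fix}(T)=\{y\in C:\ \eta\|Fx\|^2\le\langle Fx,x-y\rangle\ \text{for all }x\in C\}.$$

One inclusion is (2.1), and the other follows by taking $x=y$. The conditions are affine in $y$, so this set is closed and convex.

For the second assertion, $q\in C$ because $C$ is weakly closed. Letting $n\to\infty$ in $\eta\|Fv_n-Fq\|^2\le\langle Fv_n-Fq,v_n-q\rangle$ gives $\eta\|Fq\|^2\le0$. $\square$

## 3. Main Results

The idea is to trap one orbit near $\bar x$ and let it attract all the others. An orbit started at $\bar x$ at a sufficiently late time cannot leave a prescribed ball about $\bar x$, while $\sum_n\alpha_n=\infty$ forces the distance between any two orbits to tend to zero. The following theorem contains Theorem CGY.

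**Theorem 3.1.** *Suppose that $A,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\alpha,\eta_1,\eta_2$, that $\mu_i\in(0,2\eta_i)$ for $i=1,2$, and that $S:C\to C$ is $k$-strictly pseudocontractive. Suppose also that $\Omega=\operatorname{Fix}(S)\cap\Gamma\cap\operatorname{VI}(A,C)\neq\emptyset$ and that $Q:C\to C$ is a $\rho$-contraction with $\rho\in[0,1)$. Let $\{\lambda_n\}\subset(0,2\alpha]$ and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\delta_n\}\subset[0,1]$ satisfy*

- *(i) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$ for every $n$;*
- *(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(iii) $\liminf\beta_n>0$ and $\liminf\delta_n>0$;*
- *(iv) $0<\liminf\lambda_n\le\limsup\lambda_n<2\alpha$.*

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ in (1.4) converges strongly to the unique point $\bar x$ with $\bar x=P_\Omega Q\bar x$. Moreover, $(\bar x,\bar y)$ solves (1.2), where $\bar y=P_C(\bar x-\mu_2B_2\bar x)$.*

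*Proof.* After discarding finitely many indices, we can choose $\varepsilon>0$ such that, for all $n$,

$$\beta_n\ge\varepsilon,\qquad 1-\beta_n\ge\delta_n\ge\varepsilon,\qquad \varepsilon\le\lambda_n\le2\alpha-\varepsilon.$$

Write $T_\lambda=P_C(I-\lambda A)$. By Lemma 2.1, $G$ and all the $T_\lambda$ with $\lambda\in[\varepsilon,2\alpha-\varepsilon]$ are averaged with a common modulus $c>0$.

Put $\theta_n=\delta_n/(1-\beta_n)$ and $S_n=I-\theta_n(I-S)$. Condition (i) gives $\varepsilon\le\theta_n\le1-k$, so $S_n:C\to C$ is nonexpansive by (2.2). The scheme (1.4) now reads $x_{n+1}=U_nx_n$, where

$$U_n=\beta_nI+(1-\beta_n)S_nY_n,\qquad Y_n=\alpha_nQ+(1-\alpha_n)GT_{\lambda_n} \tag{3.1}$$

are self-mappings of $C$.

By Lemma 2.2, $\Omega$ is closed and convex. The contraction $P_\Omega Q$ therefore has a unique fixed point $\bar x\in\Omega$, and (2.5), applied to $\Omega$, gives

$$\langle Q\bar x-\bar x,q-\bar x\rangle\le0,\quad\forall q\in\Omega. \tag{3.2}$$

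Since $G\bar x=\bar x$, we have $\bar x=P_C(\bar y-\mu_1B_1\bar y)$ and $\bar y=P_C(\bar x-\mu_2B_2\bar x)$. By (2.5), these are the two inequalities (1.2). Convergence is proved in two steps.

**Step 1.** *For each $r>0$, the set $K=\{v\in C:\|v-\bar x\|\le r\}$ satisfies $U_n(K)\subset K$ for all large $n$.*

Indeed, suppose that for infinitely many $n$ there is $v_n\in K$ with $U_nv_n\notin K$. All limits in this step are taken along these $n$. Set

$$s_n=T_{\lambda_n}v_n,\qquad t_n=Gs_n,\qquad u_n=\alpha_nQv_n+(1-\alpha_n)t_n,\qquad w_n=S_nu_n.$$

Then $U_nv_n=\beta_nv_n+(1-\beta_n)w_n$, so $w_n\notin K$ by the convexity of $K$. The mappings $T_{\lambda_n}$, $G$, and $S_n$ are nonexpansive and fix $\bar x$. Hence

$$\|t_n-\bar x\|\le\|s_n-\bar x\|\le\|v_n-\bar x\|\le r<\|w_n-\bar x\|\le\|u_n-\bar x\|. \tag{3.3}$$

Since $K$ and $Q(K)$ are bounded, $u_n-t_n=\alpha_n(Qv_n-t_n)\to0$. Thus all five norms in (3.3) tend to $r$. By (2.4) with $y=\bar x$,

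$$c\|v_n-s_n\|^2+c\|s_n-t_n\|^2\le\|v_n-\bar x\|^2-\|t_n-\bar x\|^2\to0.$$

The identity for the squared norm of a convex combination gives

$$\begin{aligned}\varepsilon^2\|v_n-w_n\|^2&\le\beta_n(1-\beta_n)\|v_n-w_n\|^2\\&=\beta_n\|v_n-\bar x\|^2+(1-\beta_n)\|w_n-\bar x\|^2-\|U_nv_n-\bar x\|^2\\&\le\|w_n-\bar x\|^2-r^2\to0.\end{aligned}$$

So the mutual distances of $v_n,s_n,t_n,u_n,w_n$ tend to zero. Passing to a subsequence, we may assume that all five converge weakly to one point $q$ and that $\lambda_n\to\lambda\in[\varepsilon,2\alpha-\varepsilon]$. As $A(K)$ is bounded,

$$\begin{aligned}\|v_n-T_\lambda v_n\|&\le\|v_n-s_n\|+|\lambda_n-\lambda|\,\|Av_n\|\to0,\\ \|s_n-Gs_n\|&=\|s_n-t_n\|\to0,\\ \|u_n-Su_n\|&=\theta_n^{-1}\|u_n-w_n\|\to0.\end{aligned}$$

Lemma 2.2, applied to $T_\lambda$, $G$, and $S$, shows that $q\in\Omega$.

On the other hand, the definition of $u_n$ gives

$$\|u_n-\bar x\|^2=\alpha_n\langle Qv_n-\bar x,u_n-\bar x\rangle+(1-\alpha_n)\langle t_n-\bar x,u_n-\bar x\rangle.$$

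By (3.3), the second inner product is strictly smaller than $\|u_n-\bar x\|^2$, so the first is at least $\|u_n-\bar x\|^2$. Since $\|Qv_n-Q\bar x\|\le\rho r$, it follows that

$$\|u_n-\bar x\|^2\le\langle Qv_n-\bar x,u_n-\bar x\rangle\le\rho r\|u_n-\bar x\|+\langle Q\bar x-\bar x,u_n-\bar x\rangle.$$

Taking limits and using (3.2), we get $r^2\le\rho r^2$, a contradiction.

**Step 2.** *$x_n\to\bar x$.*

Indeed, by (3.1), $Y_n$ is Lipschitz with constant $1-(1-\rho)\alpha_n$. Hence $U_n$ is Lipschitz with constant

$$1-(1-\beta_n)(1-\rho)\alpha_n\le e^{-\varepsilon(1-\rho)\alpha_n}.$$

Fix $r>0$, and use Step 1 to choose $N$ with $U_n(K)\subset K$ for all $n\ge N$. Define $p_N=\bar x$ and $p_{n+1}=U_np_n$ for $n\ge N$. Every $p_n$ lies in $K$, so for $n>N$,

$$\|x_n-\bar x\|\le r+\|x_n-p_n\|\le r+\|x_N-\bar x\|\exp\Big(-\varepsilon(1-\rho)\sum_{j=N}^{n-1}\alpha_j\Big).$$

By (ii), $\limsup_n\|x_n-\bar x\|\le r$. As $r>0$ was arbitrary, $x_n\to\bar x$. $\square$

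Corollaries 3.2–3.4 of [4] follow as well, without their conditions on successive parameters.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, fix $u\in C$ and replace $Qx_n$ by $u$ in (1.4). Then $\{x_n\}$ converges strongly to $\bar x=P_\Omega u$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

*Proof.* A constant mapping is a $0$-contraction. $\square$

**Corollary 3.3.** *If $S$ is nonexpansive, then Theorem 3.1 and Corollary 3.2 hold with condition (i) reduced to $\beta_n+\gamma_n+\delta_n=1$.*

*Proof.* Take $k=0$. $\square$

**Remark 3.4.** Step 2 uses a Lipschitz bound for $U_n$ between arbitrary points of $C$, which is available under the hypotheses of Theorem CGY. Arguments based on Maingé's lemma need such bounds only relative to solutions. They therefore also apply to mappings of quasi-nonexpansive type, as in [8], about which we make no claim.

## References

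[1] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Mathematical Methods of Operations Research*, vol. 67, pp. 375–390, 2008.

[2] S. Saejung and K. Wongchan, "A note on Ceng-Wang-Yao's result," *Mathematical Methods of Operations Research*, 2011, doi:10.1007/s00186-010-0339-9.

[3] Y. Yao, Y.-C. Liou, and S. M. Kang, "Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method," *Computers & Mathematics with Applications*, vol. 59, pp. 3472–3480, 2010.

[4] L.-C. Ceng, S.-M. Guu, and J.-C. Yao, "Finding common solutions of a variational inequality, a general system of variational inequalities, and a fixed-point problem via a hybrid extragradient method," *Fixed Point Theory and Applications*, vol. 2011, Article ID 626159, 22 pages, 2011.

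[5] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[6] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[8] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," *Journal of Nonlinear Analysis and Optimization*, vol. 3, pp. 67–77, 2012.

[9] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

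[10] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[11] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[12] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[13] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[15] G. Marino and H.-K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 336–346, 2007.
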